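# The Price of the Horizon in Hybrid Preference Optimization: Matching $H^{1/4}$ Bounds for Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid reinforcement learning from human feedback (RLHF) combines an offline preference dataset with $T$ online comparisons. For stationary linear MDPs of dimension $d$ with bounded returns, Bose et al. (2024) state the rate $\tilde O(\sqrt{d\,d_{\rm hyb}/T})$, where $d_{\rm hyb}$ counts the directions that the offline data leave uncovered. This rate does not depend on the horizon $H$. We show that with stochastic transitions and a reference policy that may depend on the step, the minimax rate for large $T$ is $\tilde\Theta(d_{\rm hyb}H^{1/4}/\sqrt T)$, in the worst case over the regularization strength. Enough offline data in the covered directions removes the ambient dimension, but no amount removes the horizon. The lower bound holds for a known, nonnegative, stationary reward, a setting in which learning without the KL penalty is horizon-free. The upper bound uses a least-squares estimator whose weights depend on the next state.

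## 1 Introduction

RLHF improves a reference policy using comparisons between trajectories, subject to a KL penalty. Online comparisons are expensive, so one would like logged comparisons to do most of the work. Bose et al. (2024) proposed Hybrid Preference Optimization (HPO) for this purpose. Their Theorem 4 bounds its suboptimality in linear MDPs by $\tilde O(\sqrt{d\,d_{\rm hyb}/T})$ when returns lie in $[0,1]$.

Their lower bounds concern pure offline and pure online learning, and are inherited from bandits. They leave open both the hybrid rate and the role of the horizon. Their upper bound is derived from an identity for deterministic transitions, although the linear MDPs in its statement can be stochastic. Stochastic transitions arise whenever a model interacts with a user or a tool.

There is reason to expect a horizon-free rate in the stochastic case too. Zhang et al. (2024) prove one for the same MDPs without the KL penalty, and the penalty is known to the learner. We therefore ask: *what is the best possible rate for hybrid RLHF in a stationary linear MDP, and is it horizon-free?*

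It is not horizon-free. Reaching a small accuracy $\epsilon$ takes $\tilde\Theta(d_{\rm hyb}^2\sqrt H/\epsilon^2)$ online rounds.

| | Dynamics | KL penalty | Upper bound | Lower bound |
|---|---|---|---|---|
| Zhang et al. (2024) | stationary | no | $d^{5.5}/\sqrt T$ | – |
| He et al. (2023); Zhou et al. (2021) | step-dependent | no | $d\sqrt{H/T}$ | $d\sqrt{H/T}$ |
| Tan et al. (2024), hybrid | step-dependent | no | $\sqrt{d\,d_{\rm hyb}H/T}$ | – |
| Bose et al. (2024), hybrid | stationary; deterministic in the proof | yes | $\sqrt{d\,d_{\rm hyb}/T}$ | $d/\sqrt T$, pure online |
| This work, hybrid | stationary | yes | $d_{\rm hyb}H^{1/4}/\sqrt T$ | $d_{\rm hyb}H^{1/4}/\sqrt T$ |

*Table 1: Leading online terms, with returns scaled to $[0,1]$ and logarithms omitted. Each hybrid result has its own criterion for a covered direction.*

### 1.1 Contributions

- We give an algorithm with suboptimality $\tilde O(d_{\rm hyb}H^{1/4}/\sqrt T)$ for every reference policy and every regularization strength $\beta$ (Theorem 1). The ambient dimension affects only logarithms, the burn-in and the required offline coverage.
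- We prove a matching lower bound for small $\beta$ (Theorem 2). It permits unlimited offline data in the covered directions, and needs only $d=d_{\rm hyb}+O(\log H)$.
- We show that polynomial dependence on the horizon persists at every fixed $\beta$. For large $T$ the suboptimality is $\Omega(H^{1/3}/(\beta T))$ (Theorem 3).

### 1.2 Paper Organization

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the algorithm and its guarantee. Section 5 gives the lower bounds and the minimax rate, and Section 6 lists what remains open. Appendices A and B contain the proofs.

## 2 Related Work

**Theory of hybrid learning.** HPO builds on XPO (Xie et al., 2024), which is analyzed for deterministic contextual MDPs. Wagenmaker and Pacchiano (2023) and Tan et al. (2024) treat hybrid linear MDPs with reward feedback and step-dependent dynamics. Lower bounds in terms of the offline spectrum are known for linear bandits (Vijayan et al., 2026; Chandak et al., 2026). Zhang and Sinclair (2026) study linear mixture MDPs with shifted offline data.

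**Dependence on the horizon.** The closest work is Zhang et al. (2024). They observe that variance-weighted regression is hard to share across steps, because each step's value function calls for different weights. They overcome this by showing that unregularized value functions vary slowly with the step. A step-dependent reference policy destroys that property, and we determine the resulting cost.

For tabular MDPs, a recent lower bound encodes contexts in the remaining time and gains a logarithmic factor (arXiv:2612.21737). We also encode an index in time, and the linear structure makes the gain polynomial. For discounted KL-regularized MDPs, Liu (2026) finds the same cubic horizon dependence as without regularization.

**Techniques.** We use the law of total variance (Azar et al., 2013), greedy experimental design (Wynn, 1970), and the classical one-step correction of a pilot estimate. Weights that depend on the sampled point also appear in multiple importance sampling (Veach and Guibas, 1995), where the densities are known. Our hard instance uses a hypercube of actions to perturb a small transition probability, as in Zhou et al. (2021). The new ingredients are the regression weights of Section 4.1 and the low-rank masking of Section 5.1.

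## 3 Preliminaries

### 3.1 Reinforcement Learning from Human Feedback

The state and action spaces are finite but arbitrarily large. An episode starts at $s_1\sim\rho$ and has $H$ steps. We write $y=(h,s,a)$ and $y_h=(h,s_h,a_h)$, and let $x$ denote a next state. A trajectory or triple is *feasible* if some policy produces it with positive probability.

**Definition 1 (Stationary linear MDP with bounded returns).** For known features $\phi(s,a)\in\mathbb R^d$,
$$P(x\mid s,a)=\phi(s,a)^\top\mu(x),\qquad r(s,a)=\phi(s,a)^\top\nu\ge0 .$$
Here $\|\phi\|\le1$, $\|\nu\|\le1$ and $\|\sum_x|\mu(x)|\|\le\sqrt d$, with absolute values taken coordinatewise. Every feasible trajectory has return $r(\tau)\le1$.

For $\beta>0$ and a known reference policy, the objective is
$$J_\beta(\pi)=\mathbb E_\pi\sum_{h=1}^H\big[r(y_h)-\beta\,\mathrm{KL}(\pi_h\|\pi_{{\rm ref},h})\big],\qquad \mathrm{Gap}(\pi)=J_\beta(\pi^\star)-J_\beta(\pi),$$
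where $\pi^\star$ maximizes $J_\beta$. Policies, including $\pi_{\rm ref}$, may depend on the step. Bose et al. write policies as functions of the state, but finite-horizon optimal policies generally need the step, and a language model sees the length of its context. Our lower bounds use this freedom.

Define $(\mathsf M_hQ)(s)=\beta\ln\sum_a\pi_{{\rm ref},h}(a|s)e^{Q(s,a)/\beta}$. Given any $Q_1,\dots,Q_H$, put
$$V_h=\mathsf M_hQ_h,\qquad V_{H+1}=0,\qquad \pi^Q_h\propto\pi_{{\rm ref},h}e^{Q_h/\beta},\qquad e=r+PV_{h+1}-Q_h .$$
Since $\beta\ln(\pi_h^Q/\pi_{{\rm ref},h})=Q_h-V_h$, telescoping gives
$$J_\beta(\pi)=\mathbb EV_1(s_1)+\mathbb E_\pi\sum_h\big[e(y_h)-\beta\,\mathrm{KL}(\pi_h\|\pi^Q_h)\big].\tag{1}$$
The optimal values $Q^\star,V^\star$ have $e=0$, so
$$\mathrm{Gap}(\pi)=\beta\,\mathbb E_\pi\sum_h\mathrm{KL}(\pi_h\|\pi_h^\star).\tag{2}$$

### 3.2 Hybrid RLHF

In each of $T$ online rounds, the learner runs two policies from a common $s_1\sim\rho$. It observes both trajectories $\tau,\tau'$, including their final states. It also observes a label that favors $\tau$ with probability $\sigma(r(\tau)-r(\tau'))$, where $\sigma$ is the sigmoid.

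The offline dataset consists of $N$ independent labeled pairs from policies fixed in advance. With $\phi(\tau)=\sum_h\phi(s_h,a_h)$, its Gram matrix is
$$\Sigma=\sum_{i=1}^N\big(\phi(\tau_i)-\phi(\tau_i')\big)\big(\phi(\tau_i)-\phi(\tau_i')\big)^\top .$$
This is $N\Lambda_{\rm off}$ in the notation of Bose et al. Its eigenvalues are $\lambda_1\le\dots\le\lambda_d$, and we set $\lambda_{d+1}=\infty$. The vector $\bar\mu=\sum_x\mu(x)$ satisfies $\phi^\top\bar\mu=1$ identically, so $\lambda_1=0$ for every dataset.

Throughout, $c,C$ and the constants hidden by $\lesssim$ are absolute.

## 4 Learning with Next-State Weights

### 4.1 Algorithm Description

We motivate the estimator with a fixed design. Suppose transition $j$ has feature $\phi_j$ and next state $x_j$. Let $f_j$ be the centered value function needed at that transition, and let $\kappa_j$ be its standard deviation there.

Estimating $\mu(x)$ is a separate regression for each $x$, so each $x$ can have its own weights. We choose
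$$w_j(x)=1+\frac{f_j(x)^2}{\kappa_j},\qquad \Gamma(x)=\sum_jw_j(x)\phi_j\phi_j^\top,\qquad \hat\mu(x)=\Gamma(x)^{-1}\sum_jw_j(x)\phi_j\mathbf 1\{x_j=x\}.$$
This estimator is unbiased. Let $v_i$ be the variance of the resulting estimate of $Pf_i$ at transition $i$. The matrix $\Gamma(x)$ dominates both $\sum_if_i(x)^2\phi_i\phi_i^\top/\kappa_i$ and $\sum_i\phi_i\phi_i^\top$, and $\mathbb Ew_j(x_j)^2=O(1)$. Hence
$$\sum_i\frac{v_i}{\kappa_i}\le\sum_j\mathbb E\big[w_j(x_j)^2\,\phi_j^\top\Gamma(x_j)^{-1}\phi_j\big]\lesssim d .$$
The total error is therefore governed by $\sqrt{d\sum_i\kappa_i}$. The variances in an episode sum to $O(1)$, so the standard deviations sum to $O(\sqrt H)$. This is the source of $H^{1/4}$.

The algorithm applies this estimator as a correction to a pilot estimate, and only in the uncovered directions. Appendix A specifies each step.

**Algorithm 1.**

1. **Reward.** If the reward is unknown, estimate it from offline and online preferences.
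2. **Pilot.** Explore, pool the transitions with the offline data, and run unweighted least-squares value iteration.
3. **Design.** Build a list of policies, each nearly maximizing the variance criterion left by its predecessors.
4. **Correction.** Run these policies and estimate the pilot's Bellman residual with next-state weights.
5. **Planning.** Maximize (1) with the estimated residual in place of $e$.

### 4.2 Assumptions

Fix $\delta\in(0,1)$. Put $\iota=\ln(8dH(T+N)/\delta)$ and $T_0=(dH\iota)^{C_0}$, for a sufficiently large absolute constant $C_0$.

**Assumption 1 (At most $k$ uncovered directions).** $\lambda_{k+1}\ge T_0T$.

Thus $k$ plays the role of $d_{\rm hyb}$, with a higher coverage threshold than that of Bose et al. The assumption always holds with $k=d$.

**Assumption 2 (Coarse knowledge of the reward).** The reward is known, or $\lambda_2\ge T_0$.

The second alternative asks for an amount of offline coverage that grows only polylogarithmically with $T$.

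### 4.3 Main Results

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $T\ge T_0$. For every $\beta>0$ and every $\pi_{\rm ref}$, with probability at least $1-\delta$, Algorithm 1 returns a policy with
$$\mathrm{Gap}(\hat\pi)\lesssim\frac{k\,H^{1/4}\,\iota}{\sqrt T}.$$

The result is statistical. We do not claim that Algorithm 1 is computationally efficient.

## 5 Lower Bounds for Hybrid Learning

### 5.1 The Horizon Cannot Be Removed

In the next two theorems the learner may explore with arbitrary actions and may return a history-dependent policy.

**Theorem 2.** Let $H\ge8$, $k\ge2$, $d\ge k+3+8\ln H$ and $T,n\ge1$. Put $\varepsilon=\min\{1,kH^{1/4}/\sqrt T\}$. There is a family of MDPs satisfying Definition 1, with a common known reward and reference policy, and an offline design satisfying
$$N\le dn+T,\qquad\lambda_{k+1}\ge\frac{cn}{d^2},\qquad\lambda_2\ge\frac{c\min\{n,\lfloor T/d\rfloor\}}{d^2},\tag{3}$$
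with the following property. For every $0<\beta\le c\varepsilon/(kH)$ and every algorithm, some member of the family has $\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c\varepsilon$.

The construction has about $\sqrt H$ target states, and the reference policy makes one of them valuable at each step. The actions it supports reach the current target with probability about $1/H$, which keeps returns bounded. They reach every other target with probability about $1/\sqrt H$. These frequent visits add noise that masks the unknown parameters of the other targets. An error-correcting code realizes this pattern of probabilities with rank $O(\log H)$.

Like the lower bounds of Bose et al., Theorem 2 takes $\beta$ small. The next result has no such restriction.

**Theorem 3.** Let $k=2$, and let $H,d,T,n$ be as in Theorem 2. Put $\gamma=\min\{1,H^{1/6}/\sqrt T\}$. There is a family with a common known reward and reference policy, and an offline design satisfying (3), such that for every $\beta>0$ and every algorithm some member has
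$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c\min\{\gamma,\gamma^2/\beta\}.$$

For example, at $\beta=1$ a small constant accuracy requires $\Omega(H^{1/3})$ rounds in dimension $O(\log H)$. Both theorems also hold with reference policies of full support (Appendix B.4).

### 5.2 The Minimax Rate

**Corollary 4.** Let $H\ge8$, $\delta=T^{-2}$ and $T\ge(dH)^C$. Consider the minimax expected gap, in the worst case over $\beta$ and $\pi_{\rm ref}$.

(a) If $k\ge2$ and $d\ge k+3+8\ln H$, then over hybrid problems satisfying Assumptions 1 and 2 with $N\le T^4$, it is $\tilde\Theta(kH^{1/4}/\sqrt T)$.

(b) If $d\ge16\ln H+8$, then with a known reward and no offline data, it is $\tilde\Theta(dH^{1/4}/\sqrt T)$.

*Proof.* Theorem 1 gives both upper bounds, since its output has gap $O(H^2)$ even on the failure event (Appendix A.4). For (a), take $n=T^3$ in Theorem 2. Then (3) implies Assumption 1 and $\lambda_2\ge T_0$. For (b), take $k=d-3-\lceil8\ln H\rceil\ge d/2$ and withhold the offline data. ∎

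These results have three consequences.

1. With step-dependent reference policies, no algorithm attains the bound of Bose et al. (2024, Theorem 4) on stochastic linear MDPs. For $d=O(\log H)$, that bound is polylogarithmic in $H$. The optimal policies in Theorem 2 satisfy their density-ratio assumption with $V_{\max}\le1/4$ on trajectories supported by $\pi_{\rm ref}$. We make no such claim about deterministic token-level MDPs.
2. Their pure online lower bound $\Omega(d/\sqrt T)$ improves by a factor $H^{1/4}$.
3. A known KL penalty can make learning polynomially harder in $H$. The same class of MDPs admits horizon-free learning without it (Zhang et al., 2024).

## 6 Conclusion and Future Work

The online cost of hybrid RLHF in stationary linear MDPs is $\tilde\Theta(d_{\rm hyb}^2\sqrt H/\epsilon^2)$ for small $\epsilon$, in the worst case over $\beta$. We have not determined the exact rate at fixed $\beta$ or the smallest sufficient $T_0$. We also leave open whether Assumption 2 can be dropped, and what the rate is when the reference policy is stationary.

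## Appendix A Upper Bound Proofs

### A.1 Conventions and Cited Results

It suffices to use $O(T)$ rounds. We write $\mathrm{poly}$ for a quantity at most $(dH\iota)^{C}$. We also use an accuracy parameter $\eta=(dH\iota)^{-C_1}$. The exponents in $\mathrm{poly}$ are fixed first, then $C_1$, and then $C_0$. In particular, every term $\eta\cdot\mathrm{poly}$ can be made as small as any required $1/\mathrm{poly}$, and $T$ exceeds any required fixed power of $1/\eta$.

Each concentration statement and subroutine call is given failure probability $\delta/T$. There are fewer than $T$ of them, and we work on the event that all succeed.

Let $\mathrm{clip}_\ell$ truncate to $[-\ell,\ell]$, write $\mu f=\sum_x\mu(x)f(x)$, and define
$$\|g\|_\star=\sup_\pi\mathbb E_\pi\sum_h|g(y_h)| .$$

**Fact 1 (CoverTraj; Wagenmaker et al., 2022, Section 5).** Fix a step $h$ and tolerances $0<\gamma_1\le\dots\le\gamma_m\le1$. With probability $1-\delta'$, CoverTraj returns feature sets $\mathcal X_1,\dots,\mathcal X_m$ with the following properties. At step $h$, every policy visits $\mathcal X_i$ with probability at most $2^{1-i}$, and misses their union with probability at most $2^{-m}$. On $\mathcal X_i$ we have $\|\phi\|_{A^{-1}}\le\gamma_i$, where $A$ is the identity plus the collected Gram matrix. The number of episodes is at most $\sum_i2^i\gamma_i^{-2}$ times a polynomial in $d,H,m,\ln(1/\gamma_1),\ln(1/\delta')$.

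**Fact 2 (LSVI-UCB; Jin et al., 2020, Theorem 3.1).** In a linear MDP with step-dependent parameters and per-step rewards in $[0,1]$, the regret over $n$ episodes is $O(\sqrt{d^3H^4n}\,\ln(2dHn/\delta'))$ with probability $1-\delta'$.

Any known bounded reward becomes linear if we include the step in the state, append the reward as a feature, and rescale. We can then evaluate the policies played by LSVI-UCB by Monte Carlo and keep the best. This gives a *planner*. For a known reward with range $b$, it returns an $\eta b$-optimal policy and its value to within $\eta b$, using $\eta^{-O(1)}$ episodes.

Until Appendix A.5, the reward is a known function $u=\phi^\top\hat\nu$ with $\|\hat\nu\|\le T$. We assume only that all its tail sums $\sum_{i\ge h}u(y_i)$ along feasible trajectories lie in $[-1,1]$. The quantities $J_\beta,Q^\star,V^\star$ refer to $u$. On feasible triples, $|u|\le2$ and $|Q^\star|,|V^\star|\le1$.

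### A.2 Concentration Lemmas

Let $\mathcal V$ consist of the functions $\mathsf M_h\,\mathrm{clip}_\ell(\phi^\top\theta)$ and $\max_a\mathrm{clip}_\ell(\phi^\top\theta)$, with $h\le H$, integer $\ell\le2H$ and $\|\theta\|\le(T+N)^3$. Let $\mathcal F$ consist of the functions
$$x\mapsto p(V(x))^\top\,\Gamma(V(x))^{-1}\,p'(V(x)),\qquad V\in\mathcal V^H .$$
Here $p,p'$ are $k$-vectors and $\Gamma$ is a symmetric $k\times k$ matrix. Their entries are polynomials of degree at most two with coefficients in $[-T,T]$, and we require $\Gamma(V(x))\succeq I$ for all $x$.

This class does not depend on the data. It has $\mathrm{poly}$ parameters and is $(T+N)^{O(1)}$-Lipschitz in them, by the identity $\Gamma^{-1}-\Gamma'^{-1}=\Gamma^{-1}(\Gamma'-\Gamma)\Gamma'^{-1}$. So it has a $(T+N)^{-3}$-net in the sup norm whose logarithmic size is $\mathrm{poly}$.

Run Fact 1 at each step with $\gamma_i^2=2^{i-m}$, taking $m$ as large as a total budget of $T$ episodes permits. Pool these transitions with the offline ones, and set
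$$A=I+\sum_j\phi_j\phi_j^\top,\qquad\tilde\mu(x)=A^{-1}\sum_j\phi_j\mathbf 1\{x_j=x\},\qquad\tilde P=\phi^\top\tilde\mu,\qquad b(y)=\min\{1,\|\phi\|_{A^{-1}}\}.$$

**Lemma 1.** There is a known $K=\mathrm{poly}$, with $K\ge1$, such that
$$\|b^2\|_\star\le K/T,\qquad \|(\mu-\tilde\mu)f\|_A\le K(\|f\|_\infty+1/T)\quad\text{for all }f\in\mathcal F .$$

*Proof.* Fact 1 gives $\mathbb E_\pi b(y_h)^2\le(2m+1)2^{-m}$, and $2^m\ge T/\mathrm{poly}$. For the second claim, write
$$A(\mu-\tilde\mu)f=\mu f-\sum_j\phi_j\big(f(x_j)-Pf(y_j)\big).$$
The first term has norm at most $\sqrt d\|f\|_\infty$. For fixed $f$, the sum has $A^{-1}$-norm $O(\|f\|_\infty\sqrt{d\iota+\ln(1/\delta')})$ with probability $1-\delta'$ (Abbasi-Yadkori et al., 2011, Theorem 1). Take a union bound over the net. Passing from the net to $\mathcal F$ costs at most $\mathrm{poly}/T$. ∎

Define the pilot values and their residual by $\tilde V_{H+1}=0$ and
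$$\tilde Q_h=\mathrm{clip}_2(u+\tilde P\tilde V_{h+1}),\qquad\tilde V_h=\mathsf M_h\tilde Q_h\in\mathcal V,\qquad e=u+P\tilde V_{h+1}-\tilde Q_h .$$
Put $B=K^2$ and $G=\{y:\|\phi\|_{A^{-1}}\le B/\sqrt T\}$. Let $e_G=\mathbf 1_G\cdot(P-\tilde P)\tilde V_{h+1}$.

**Lemma 2.** We have $\|(\tilde V-V^\star)^2\|_\star\le\mathrm{poly}/T$ and $\|e-e_G\|_\star\lesssim1/\sqrt T$.

*Proof.* On feasible triples,
$$|\tilde Q_h-Q_h^\star|\le3Kb+P|\tilde V_{h+1}-V^\star_{h+1}|,\qquad|\tilde V_h-V^\star_h|\le\max_a|\tilde Q_h-Q_h^\star| .$$
So both errors are at most $3K$ times the largest expected future sum of $b$. By Jensen's inequality and Cauchy–Schwarz, their squares have $\star$-norm at most $9K^2H^2\|b^2\|_\star\le\mathrm{poly}/T$.

Where clipping is active, $|\tilde Q-Q^\star|\ge1$. Since $|e|\le6$ and $|e_G|\le1$, those triples contribute $\mathrm{poly}/T$ to $\|e-e_G\|_\star$. Elsewhere $e=(P-\tilde P)\tilde V_{h+1}$. This equals $e_G$ on $G$, while outside $G$ we have $|e|\le6Kb\le6K\sqrt T\,b^2/B$. The last function has $\star$-norm at most $6/\sqrt T$. ∎

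**Reduction to $k$ dimensions.** Cauchy–Schwarz gives $A\succeq\Sigma/(2H)$. By Assumption 1, all but the $k$ smallest eigenvalues of $A$ are at least $T/\eta^2$. Let the rows of $\Pi\in\mathbb R^{k\times d}$ be orthonormal eigenvectors for the $k$ smallest. Define
$$z_y=\sqrt T\,\Pi A^{-1/2}\phi(s,a)\mathbf 1_G(y),\qquad D(x)=T^{-1/2}\Pi A^{1/2}(\mu-\tilde\mu)(x).$$
Then $\|z_y\|\le B$. For $y\in G$ and $f\in\mathcal F$, Lemma 1 gives
$$\|Df\|\le\frac{K(\|f\|_\infty+1/T)}{\sqrt T},\qquad\big|(P-\tilde P)f(y)-z_y^\top Df\big|\le\frac{\eta K(\|f\|_\infty+1)}{\sqrt T}.\tag{4}$$

**The weights.** For $y=(h,s,a)$, define
$$c_y=\mathrm{clip}_2\big(\tilde P\tilde V_{h+1}(y)\big),\qquad f_y=\tilde V_{h+1}-c_y,$$
$$\kappa_y^2=\frac1H+\mathbf 1_G(y)\max\{0,\tilde Pf_y^2(y)\},\qquad w_y=1+\frac{f_y^2}{\kappa_y}.$$
We have $|f_y|\le4$ and $1\le w_y\le17\sqrt H$. On $G$, the pilot errors for $\tilde V_{h+1}$ and $f_y^2$ are at most $17KB/\sqrt T\le1/H$, so $Pf_y^2(y)\le\kappa_y^2$. Consequently,
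$$Pw_y^2(y)\le34\quad(y\in G),\qquad\kappa_y^2\le\mathrm{Var}_y(\tilde V_{h+1})+\frac3H\quad(\text{all }y).\tag{5}$$

### A.3 Design and Correction

Put $R=17H^{3/2}B^2$ and $M=\lceil RHk^2K^2\rceil$. For a policy $\pi$, let
$$W_\pi(x)=\mathbb E_\pi\sum_hw_{y_h}(x)z_{y_h}z_{y_h}^\top,\qquad W^\circ_\pi=\mathbb E_\pi\sum_hz_{y_h}z_{y_h}^\top .$$
Hats denote averages over a common fresh batch of episodes, so $0\preceq\hat W_\pi^\circ\preceq\hat W_\pi(x)\preceq RI$. The matrix $W_\pi(x)$ is a quadratic polynomial in $\tilde V_2(x),\dots,\tilde V_H(x)$. Its coefficients are means of observable variables bounded by $\mathrm{poly}$. Hence $\mathrm{poly}/\eta^2$ episodes estimate both matrices to operator-norm accuracy $\eta$, simultaneously for all $x$.

Given policies $\pi_1,\dots,\pi_t$, define
$$\Gamma_t(x)=RI+\sum_{i\le t}\hat W_{\pi_i}(x),\qquad\Gamma^\circ_t=RI+\sum_{i\le t}\hat W^\circ_{\pi_i},$$
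$$F^t_{y,y'}(x)=f_y(x)\,w_{y'}(x)\,z_y^\top\Gamma_t(x)^{-1}z_{y'},$$
$$v_t(y)=\sum_{i\le t}\mathbb E_{\pi_i}\sum_hF^t_{y,y_h}(s_{h+1})^2,\qquad g_t(y)=\frac{v_t(y)}{\kappa_y}+z_y^\top(\Gamma_t^\circ)^{-1}z_y .$$
The expectations are over fresh episodes, with the matrices held fixed. Note that $F^t_{y,y'}\in\mathcal F$ and $g_t\le\mathrm{poly}$.

For a fixed step, $v_t(y)$ is a polynomial of degree at most four in $(c_y,z_y)$. Its coefficients are again means of observable variables bounded by $\mathrm{poly}$. So fresh episodes estimate $g_t$ uniformly to within $\eta$. Apply the planner to this estimate to obtain $\pi_{t+1}$. Then
$$\mathbb E_{\pi_{t+1}}\sum_hg_t(y_h)\ge\|g_t\|_\star-\eta\cdot\mathrm{poly},$$
and we know $\|g_t\|_\star$ to the same accuracy. Do this for $t=0,\dots,M-1$, and select the index with the smallest estimate.

**Lemma 3.** The selected index satisfies $\|g_t\|_\star\lesssim k\iota/M$.

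*Proof.* Fix $x$ and omit it from the notation. If $0\preceq X\preceq I$, then $X\preceq2(I-(I+X)^{-1})$. Since $\hat W_{\pi_{t+1}}\preceq\Gamma_t$, this gives
$$\Gamma_t^{-1}\hat W_{\pi_{t+1}}\Gamma_t^{-1}\preceq2(\Gamma_t^{-1}-\Gamma_{t+1}^{-1}).$$
Using $f_y^2/\kappa_y\le w_y$, we obtain for every $y'$ and $i$
$$\begin{aligned}
\sum_{t=i}^{M-1}\mathbb E_{\pi_{t+1}}\sum_h\frac{(F^t_{y_h,y'})^2}{\kappa_{y_h}}
&\le w_{y'}^2\sum_{t=i}^{M-1}z_{y'}^\top\Gamma_t^{-1}W_{\pi_{t+1}}\Gamma_t^{-1}z_{y'}\\
&\le2w_{y'}^2\,z_{y'}^\top(\Gamma^\circ_{i-1})^{-1}z_{y'}+\eta\cdot\mathrm{poly}.
\end{aligned}$$
The last step telescopes and uses $\Gamma_i(x)\succeq\Gamma_{i-1}^\circ$.

Now let $(y',x)$ range over the transitions of an episode of $\pi_i$. Take expectations, apply (5), and sum over $i$. Adding the second term of $g_t$ yields
$$\sum_{t=0}^{M-1}\|g_t\|_\star\le69\sum_{i=1}^M\operatorname{tr}\big((\Gamma_{i-1}^\circ)^{-1}\hat W^\circ_{\pi_i}\big)+\eta\cdot\mathrm{poly}\le138\,k\ln(1+M)+1 .$$
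Here we used $\operatorname{tr}X\le2\ln\det(I+X)$ for $0\preceq X\preceq I$. The smallest term is at most the average. ∎

Fix the selected $t$ and drop it from $\Gamma,F,v,g$. Run each of $\pi_1,\dots,\pi_t$ for $n=\lfloor T/M\rfloor$ fresh episodes, and let $(y_j,x_j)$ list all their transitions. Set $\xi=0$ outside $G$. For $y\in G$, set
$$\xi(y)=c_y\big(1-\tilde P\mathbf 1(y)\big)+\frac1n\sum_j\big[F_{y,y_j}(x_j)-\tilde PF_{y,y_j}(y_j)\big].$$

**Lemma 4.** We have $\|\xi\|_\infty\le\mathrm{poly}/\sqrt T$. Simultaneously for all policies,
$$\mathbb E_\pi\sum_h|\xi-e|(y_h)\lesssim\frac{k\iota}{\sqrt T}\Big(\mathbb E_\pi\sum_h\kappa_{y_h}\Big)^{1/2}.$$

*Proof.* On $G$ we have $\xi-e_G=Z+Z'$, where
$$Z(y)=\frac1n\sum_j\big[F_{y,y_j}(x_j)-PF_{y,y_j}(y_j)\big],$$
$$Z'(y)=\frac1n\sum_j(P-\tilde P)F_{y,y_j}(y_j)-(P-\tilde P)f_y(y).$$
Set both to zero outside $G$.

*Noise.* Condition on all earlier data. Then $Z(y)$ depends on $y$ only through $(h,c_y,z_y)$. For a fixed value of this triple, it is a sum of independent centered episode contributions, each bounded by $\mathrm{poly}/n$. Martingale increments within an episode are orthogonal, so the total variance is at most $v(y)/n$.

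Both $Z$ and $\sqrt v$ are $\mathrm{poly}$-Lipschitz in $(c_y,z_y)$. A $1/T$-net of the triples has logarithmic size $O(k\iota)$. Bernstein's inequality therefore gives, for all $y$,
$$|Z(y)|\lesssim\sqrt{k\iota\,v(y)/n}+\mathrm{poly}/T .$$
Since $v\le g\kappa$ and $nM\ge T/2$, Cauchy–Schwarz and Lemma 3 give the claimed bound for $Z$.

*Bias.* Let $\bar W(x)=n^{-1}\sum_jw_{y_j}(x)z_{y_j}z_{y_j}^\top$. By (4), up to an error $\eta\cdot\mathrm{poly}/\sqrt T$,
$$Z'(y)=\sum_x\zeta_y(x)^\top D(x),\qquad\zeta_y(x)=f_y(x)\big(\bar W(x)-\Gamma(x)\big)\Gamma(x)^{-1}z_y .$$
Both $\bar W$ and $\Gamma-RI$ estimate $\sum_{i\le t}W_{\pi_i}$, so $\|\bar W(x)-\Gamma(x)\|\le R+2M\eta\le2R$. Also $\|\Gamma(x)^{-1}z_y\|\le\sqrt{g(y)/R}$. Hence $\|\zeta_y(x)\|\le8\sqrt{Rg(y)}$ for all $x$.

Each of the $k$ coordinates of $\zeta_y$ lies in $\mathcal F$, so (4) gives
$$|Z'(y)|\le8kK\sqrt{Rg(y)/T}+\eta\cdot\mathrm{poly}/\sqrt T .$$
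By Lemma 3 and the choice of $M$, $\|Z'\|_\star\lesssim\sqrt{k\iota/T}$.

Add the error from Lemma 2. The smaller terms are absorbed because $\sum_h\kappa_{y_h}\ge1$. Finally, each of $e_G,Z,Z'$ is uniformly at most $\mathrm{poly}/\sqrt T$, which bounds $\|\xi\|_\infty$. ∎

### A.4 Proof of Theorem 1 for a Known Reward

**Lemma 5.** If $\mathrm{Gap}(\pi)\le1$, then $\mathbb E_\pi\sum_h\kappa_{y_h}\le10\sqrt H$.

*Proof.* Let $X_h=3+\sum_{i<h}u(y_i)+V_h^\star(s_h)\in[0,6]$. Define $Y_h$ in the same way, with $Q_h^\star(s_h,a_h)$ in place of $V_h^\star(s_h)$. Given the history through $a_h$, the mean of $X_{h+1}$ is $Y_h$. Given the history through $s_h$, the mean of $Y_h-X_h$ is
$$\beta\,\mathrm{KL}(\pi_h\|\pi_{{\rm ref},h})-\beta\,\mathrm{KL}(\pi_h\|\pi_h^\star).$$
By convexity, $\mathbb EY_h^2\ge\mathbb EX_h^2-12\beta\,\mathbb E\,\mathrm{KL}(\pi_h\|\pi_h^\star)$. Using (2),
$$\mathbb E_\pi\sum_h\mathrm{Var}_{y_h}(V^\star_{h+1})=\sum_h\big(\mathbb EX_{h+1}^2-\mathbb EY_h^2\big)\le36+12 .$$
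Now (5) and Lemma 2 give $\mathbb E_\pi\sum_h\kappa_{y_h}^2\le96+3+\mathrm{poly}/T\le100$. Apply Cauchy–Schwarz. ∎

Let $\hat J$ be the right side of (1) for $Q=\tilde Q$, with $\xi$ in place of $e$. Maximizing $\hat J$ is a regularized problem with reward $\xi$ and reference $\pi^{\tilde Q}$. Its optimal action values are bounded by $H\|\xi\|_\infty$. Its optimal policy therefore uses only action distributions $p$ with
$$\beta\,\mathrm{KL}(p\|\pi^{\tilde Q}_h)\le2H\|\xi\|_\infty .$$

At each state and step, take a sufficiently fine finite net of these distributions as the action set. Give $p$ the feature $\mathbb E_p\phi$ and the known reward $\mathbb E_p\xi-\beta\,\mathrm{KL}(p\|\pi_h^{\tilde Q})$. This is a linear MDP whose rewards have range $\mathrm{poly}/\sqrt T$. The planner returns $\hat\pi$ with $\hat J(\hat\pi)\ge\max\hat J-1/\sqrt T$. By (1),
$$\mathrm{Gap}(\hat\pi)\le\frac1{\sqrt T}+\sum_{\pi\in\{\pi^\star,\hat\pi\}}\mathbb E_\pi\sum_h|\xi-e|(y_h).$$

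Since $\kappa\le3$, Lemma 4 first shows that $\mathrm{Gap}(\hat\pi)\le1$. Lemma 5 then applies to both policies, and Lemma 4 gives $\mathrm{Gap}(\hat\pi)\lesssim k\iota H^{1/4}/\sqrt T$.

The algorithm clips $\xi$ to $[-1,1]$ before planning. This has no effect on the success event. It ensures that the penalty $\beta\,\mathrm{KL}(\hat\pi_h\|\pi_{{\rm ref},h})$ is always $O(H)$, so the gap is always $O(H^2)$. ∎

### A.5 Proof of Theorem 1 with Preference Feedback

We use the standard likelihood argument for Bradley–Terry models (see Zhu et al., 2023), allowing a small misspecification.

**Lemma 6.** Let $o_i\sim\mathrm{Ber}(\sigma(a_i))$, $i\le n$, be independent. Let $\mathcal C\subset[-2,2]^n$ be a fixed compact set of affine dimension at most $m\le d$, and let $\hat a$ maximize the likelihood over $\mathcal C$. With probability $1-\delta/T$, every $a'\in\mathcal C$ satisfies $\|\hat a-a'\|\lesssim\sqrt{m\iota}+\|a'-a\|$.

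*Proof.* Strong concavity on $[-2,2]^n$ gives $c\|\hat a-a'\|^2\le\langle o-\sigma(a'),\hat a-a'\rangle$. By Hoeffding's inequality, the projection of $o-\sigma(a)$ onto the directions of $\mathcal C$ has norm $O(\sqrt{m\iota})$. Also $\|\sigma(a)-\sigma(a')\|\le\|a-a'\|$. ∎

**Offline estimate.** Suppose $\lambda_2\ge T_0$. Then $\bar\mu$ spans the kernel of $\Sigma$, so it is known. Let $\nu^\perp$ be the projection of $\nu$ onto $\bar\mu^\perp$. It changes rewards only by a constant. Let $U$ be the span of eigenvectors $2,\dots,k$ of $\Sigma$.

Lemma 6, applied to the offline labels, gives $\nu_0\perp\bar\mu$ with $\|\nu_0-\nu^\perp\|_\Sigma\lesssim\sqrt{d\iota}$. Thus $\|\nu_0-\nu^\perp\|\le\eta$. By Assumption 1, the point $\nu'=\nu_0+\mathrm{Proj}_U(\nu^\perp-\nu_0)$ satisfies $\|\nu'-\nu^\perp\|\le\eta/\sqrt T$.

**Comparing policies.** Define the seminorm
$$\omega(\theta)=\max_{\pi,\pi'}\big\langle\mathbb E_\pi\phi(\tau)-\mathbb E_{\pi'}\phi(\tau),\theta\big\rangle .$$
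Collect a pilot dataset as in Lemma 1. For $\|\theta\|\le1$, run value iteration with $\tilde P$, reward $\phi^\top\theta$, hard maxima and clipping level $H-h+1$. The residual is at most $2HKb$, which has $\star$-norm at most $\mathrm{poly}/\sqrt T$.

The greedy policy is exactly optimal for the reward perturbed by this residual. So its true value and the mean initial value estimate are both within $\mathrm{poly}/\sqrt T$ of the optimum. A sample of $T$ initial states estimates that mean to the same accuracy, uniformly over $\mathcal V$. By scaling, for every $\|\theta\|\le\eta$ we obtain $\omega(\theta)$ and a maximizing pair of policies to within $1/\sqrt T$.

**Online design.** Let $\chi_i$ be the projection onto $U$ of the feature difference in round $i$. On $U$, put
$$S_i=\eta^{-2}I+\sum_{j<i}\chi_j\chi_j^\top,\qquad\omega_i=\max\{\omega(\theta):\theta\in U,\ \|\theta\|_{S_i}\le1\}.$$
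In round $i\le T$, choose an approximately maximizing $\theta$ and play its pair of policies. Then
$$\omega_i\le\mathbb E\big[\|\chi_i\|_{S_i^{-1}}\mid\text{past}\big]+O(1/\sqrt T).$$
Since $\|\chi_i\|_{S_i^{-1}}\le2H\eta\le1$, the log-determinant bound gives $\sum_i\|\chi_i\|^2_{S_i^{-1}}\le2k\ln(1+T)$. The $\omega_i$ are nonincreasing, so Azuma's inequality and Cauchy–Schwarz give $\omega_{T+1}\lesssim\sqrt{k\iota/T}$.

**Final estimate.** The design uses no labels, so the labels are independent given the trajectories. Let $\nu_1$ maximize their likelihood over $\nu_0+\{\theta\in U:\|\theta\|\le\eta\}$. All candidate logits lie in $[-2,2]$. The logits of $\nu'$ differ from the true ones by at most $2H\eta$ in Euclidean norm. Lemma 6 gives $\|\nu_1-\nu'\|_{S_{T+1}}\lesssim\sqrt{k\iota}$. Since $\omega(\bar\mu)=0$,
$$\omega(\nu_1-\nu)\lesssim k\iota/\sqrt T.\tag{6}$$

Set $u=\phi^\top(\nu_1+t\bar\mu)$, choosing $t$ so that one observed trajectory has total $u$ equal to zero. The function $u-r$ is within $2\eta$ of a constant, and its sum along that trajectory lies in $[-1,0]$. So $|u-r|\le2/H$, and all feasible tail sums of $u$ lie in $[-3,3]$.

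Apply Appendices A.2–A.4 to $u/3$ and $\beta/3$. Lemma 1 is uniform over linear rewards, so the dependence of $u$ on the offline data causes no difficulty. By (6), replacing $u$ with $r$ changes any difference of policy values by $O(k\iota/\sqrt T)$. ∎

## Appendix B Lower Bound Proofs

### B.1 The Hard Family

Put $q=k-1$ and $p=d-k-3\ge8\ln H$. We will choose integers $m\ge2$ and $L$ with $m^2\le L\le H$. Set
$$\Delta=\frac1L\min\Big\{\frac1{8q},\ \frac1{131}\sqrt{\frac mT}\Big\}.$$
Choose $\alpha_1,\dots,\alpha_m\in\{\pm p^{-1/2}\}^p$ with $\langle\alpha_i,\alpha_j\rangle\le1/2$ for $i\ne j$. These exist because a random pair violates the condition with probability at most $e^{-p/8}\le m^{-2}$. The unknown parameter is $\theta=(\theta_1,\dots,\theta_m)$, with $\theta_j\in\{\pm1\}^q$.

The *live* states are $\mathsf{start},\mathsf{gate},\mathsf{hub},x_1,\dots,x_m$. There is also a sink $\bot$. Episodes begin at $\mathsf{start}$. Every live state has the following actions.

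- $\mathrm{probe}(\alpha,a)$, for $\alpha\in\{\alpha_1,\dots,\alpha_m,0,e_1,\dots,e_p\}$ and $a\in\{-1,0,1\}^q$. It pays nothing. It moves to $x_j$ with probability $b_j(\alpha)+\Delta\langle a,\theta_j\rangle$, where
$$b_j(\alpha)=\frac1{4L}+\frac{1-\langle\alpha,\alpha_j\rangle}{8m}.$$
It moves to $\bot$ with probability $1/(4L)$, and otherwise to $\mathsf{hub}$.
- $\mathrm{wait}$. It pays nothing. It moves to $\mathsf{gate}$ with probability $1/H$, and otherwise to $\mathsf{start}$.
- $\mathrm{stop}(v)$, for $v$ in a finite subset of $[0,1]$ containing $0$ and $1$. It pays $v$ and moves to $\bot$.

At $\bot$, every action acts as $\mathrm{stop}(0)$ and has its feature. Returns therefore lie in $[0,1]$. Since $q\Delta\le1/(8L)$, a probe reaches $x_j$ with probability at least $b_j(\alpha)/2$. It reaches $\mathsf{hub}$ with probability at least $1-\frac1{4L}-\frac{3m}{8L}-\frac14\ge\frac12$.

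**Linearity.** Give a probe the feature $(1,\alpha,a/\sqrt q,0,0,0)/\sqrt3\in\mathbb R^d$. Give $\mathrm{wait}$ the feature $(0,\dots,0,1,0,0)$, and give $\mathrm{stop}(v)$ the feature $(0,\dots,0,v,1-v)$. Transitions and rewards are linear in these features, with $\|\phi\|\le1$ and $\|\nu\|=1$.

In $\|\sum_x|\mu(x)|\|^2$, the first coordinate contributes $3$ and the last three contribute $3$ in total. The $\alpha$-block contributes at most $3/16$, and the $a$-block at most $12m^2q^2\Delta^2\le1$. The sum is less than $d$.

**Offline design.** In each pair, one trajectory always waits. The other waits for $H-1$ steps and then takes a test action. Use each of
$$\mathrm{probe}(0,0),\qquad\mathrm{probe}(e_i,0)\ \ (i\le p),\qquad\mathrm{stop}(0),\qquad\mathrm{stop}(1)$$
as the test action $n$ times. The law of these pairs does not depend on $\theta$. Also use each $\mathrm{probe}(0,e_l)$, $l\le q$, exactly $\lfloor T/d\rfloor$ times.

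The first group gives $p+3=d-k$ feature differences, and the two groups together give $d-1$. The coefficients of a linear combination of these differences can be read off from its coordinates, by a linear map of norm $O(d)$. The differences are thus independent, with smallest singular value at least $c/d$. This proves (3).

Let $\mathbb P_\theta$ be the law of all the data, the output policy, and one further episode of that policy. Let $\theta^{jl}$ be $\theta$ with entry $(j,l)$ flipped.

**Lemma 7.** For every algorithm, every $\theta$ and every $l$,
$$\frac1m\sum_{j=1}^m\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^{jl}})\le\frac14 .$$

*Proof.* Given the trajectories, the labels do not depend on $\theta$. Only probes with $a\ne0$ are informative. Each probe leads to $\bot$ with probability $1/(4L)$, so an episode contains at most $4L$ probes in expectation. The expected number of informative probes is at most $(2T+1)4L+T\le13LT$.

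Flipping $(j,l)$ moves mass at most $2\Delta$ between $x_j$ and $\mathsf{hub}$. Bounding KL by $\chi^2$, one probe contributes at most $4\Delta^2(2/b_j(\alpha)+2)$. For each available $\alpha$, all but at most one of the $b_j(\alpha)$ are at least $1/(16m)$. Hence
$$\sum_j\frac1{b_j(\alpha)}\le4L+16m^2\le20L .$$
The contributions of one probe, summed over $j$, are therefore at most $164L\Delta^2$. By the chain rule,
$$\frac1m\sum_j\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{jl}})\le\frac{2132\,L^2T\Delta^2}{m}\le\frac18 .$$
Apply the inequalities of Pinsker and Jensen. ∎

In the next two proofs we may assume that the output policy plays only actions supported by $\pi_{\rm ref}$. Otherwise its gap is infinite.

### B.2 Proof of Theorem 2

Take $L=H$ and $m=\lfloor\sqrt H\rfloor$. Let $j(h)\in[m]$ be congruent to $h$ modulo $m$. Call a live state *active* at step $h$ if it is not $x_{j(h-1)}$.

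At an active state, the reference policy plays $\mathrm{probe}(\alpha_{j(h)},a)$ with $a$ uniform on $\{\pm1\}^q$. At $x_{j(h-1)}$ it plays $\mathrm{stop}(1)$, and at $\bot$ it plays $\mathrm{stop}(0)$.

A supported probe at step $h$ reaches $x_{j(h)}$ with probability at most $3/(8H)$, and $\bot$ with probability $1/(4H)$. So the output policy is at an active state with probability at least $3/8$ at every step. All active states have the same optimal value $v_h\in[0,3/8]$. For $h<H$, the supported probes satisfy
$$Q_h^\star(a)=\text{const}+(1-v_{h+1})\,\Delta\langle a,\theta_{j(h)}\rangle .$$
In particular $|Q_h^\star-V_h^\star|\le2q\Delta\le1/(4H)$, which gives the bound on $V_{\max}$ stated in Section 5.2.

Thus $\pi_h^\star$ is a product distribution over the signs $a_l$. It gives the wrong sign $-\theta_{j(h),l}$ probability at most $e^{-\Delta/\beta}$. Suppose a policy gives that sign probability $p_l$. The divergence from a product distribution is at least the sum of the marginal divergences, so
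$$\beta\,\mathrm{KL}(\pi_h\|\pi_h^\star)\ge\sum_{l=1}^q(\Delta p_l-\beta\ln2).\tag{7}$$

Let $E_{h,l}(\theta)$ be the event that the further episode is active at step $h$ and plays $a_l=-\theta_{j(h),l}$. For $\theta'=\theta^{j(h)l}$, the events $E_{h,l}(\theta)$ and $E_{h,l}(\theta')$ partition the event of being active. Hence
$$\mathbb P_\theta\big(E_{h,l}(\theta)\big)+\mathbb P_{\theta'}\big(E_{h,l}(\theta')\big)\ge\frac38-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'}).$$

Among the first $H'=m\lfloor(H-1)/m\rfloor\ge H/2$ steps, each $j$ occurs equally often. Average over these steps, over $l$, and over uniform $\theta$. By Lemma 7, the average probability of $E_{h,l}(\theta)$ is at least $1/16$. For $\beta\le\Delta/32$, equations (2) and (7) give
$$\max_\theta\mathbb E_\theta\mathrm{Gap}(\hat\pi)\ge H'q\Big(\frac\Delta{16}-\beta\ln2\Big)\ge\frac{Hq\Delta}{64}.$$
Finally, $Hq\Delta=\min\{1/8,\,q\sqrt{m/T}/131\}\ge c\varepsilon$. This gives both the lower bound and the stated range of $\beta$. ∎

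### B.3 Proof of Theorem 3

Take $q=1$, $m=\lfloor H^{1/3}\rfloor$ and $L=m^2$, so that $H/8\le mL\le H$. Block $j\in[m]$ consists of the steps $(j-1)L<h\le jL$. For such a step, put $n_h=jL-h$.

The reference policy always waits at $\mathsf{start}$. During block $j$ it acts as follows.

- At $x_j$, it plays $\mathrm{stop}(1)$.
- At $\mathsf{hub}$ and at $x_i$ with $i\ne j$, it plays $\mathrm{probe}(\alpha_j,1)$ if $n_h\ge1$.
- At $\mathsf{gate}$, if $n_h\ge L/2$, it chooses uniformly between $\mathrm{probe}(\alpha_j,1)$ and $\mathrm{stop}(\bar v_h)$, where $\bar v_h$ is defined below.

In all other cases it plays $\mathrm{stop}(0)$.

The only supported choice is at $\mathsf{gate}$. Probing there has value $f_h(\Delta\theta_j)$, where
$$f_h(t)=\sum_{i=0}^{n_h-1}\Big(\frac1{4L}+t\Big)\Big(1-\frac1{2L}-t\Big)^i .$$
For $|t|\le1/(8L)$, the derivative of term $i$ is
$$\Big(1-\frac1{2L}-t\Big)^{i-1}\Big[1-\frac1{2L}-t-i\Big(\frac1{4L}+t\Big)\Big]\ge\frac38\cdot\frac12 .$$
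Set $\bar v_h=(f_h(\Delta)+f_h(-\Delta))/2$, which does not depend on $\theta$. The advantage of probing over stopping is $\theta_j\gamma_h$, with $\gamma_h\ge3L\Delta/32\ge c\gamma$. So $\pi^\star$ probes with probability $\sigma(\theta_j\gamma_h/\beta)$.

Every supported policy is at $\mathsf{gate}$ at step $h\ge2$ with probability $(1-1/H)^{h-2}/H\ge1/(3H)$. Only one history leads there, so its probing probability $\hat p_h$ is determined by the learner's output. Writing $\mathrm{kl}$ for the Bernoulli divergence, for all $\hat p$ and $t$,
$$\mathrm{kl}(\hat p,\sigma(t))+\mathrm{kl}(\hat p,\sigma(-t))\ge-2\ln\big(2\sqrt{\sigma(t)\sigma(-t)}\big)=2\ln\cosh(t/2).$$

Integrate this inequality against $\min\{\mathbb P_\theta,\mathbb P_{\theta^{j1}}\}$. By Lemma 7, this measure has mass at least $3/4$ on average over $j$. Each block has at least $L/4$ steps with $h\ge2$ and $n_h\ge L/2$. Averaging (2) over $\theta$ therefore gives
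$$\max_\theta\mathbb E_\theta\mathrm{Gap}(\hat\pi)\ge\frac{mL}{4}\cdot\frac1{3H}\cdot\frac34\,\beta\ln\cosh\frac{3L\Delta}{64\beta}.$$
The theorem follows from $\ln\cosh t\ge c\min\{t,t^2\}$ for $t\ge0$. ∎

### B.4 Reference Policies of Full Support

Fix $\beta$. Replace $\pi_{\rm ref}$ by $\pi_{\rm ref}^\zeta=(1-\zeta)\pi_{\rm ref}+\zeta\,\mathrm{Unif}$, and call the new objective $J^\zeta_\beta$. The law of the observations is unchanged.

For any policy $\pi$, let $p_h$ be its current mass on unsupported actions. Let $\pi'$ be $\pi$ conditioned on supported actions, with $\pi'_h=\pi_{{\rm ref},h}$ when $p_h=1$. Both constructions have references that are uniform on their supports. So the chain rule gives
$$\mathrm{KL}(\pi_h\|\pi^\zeta_{{\rm ref},h})\ge p_h\ln(1/\zeta)-\mathrm{Ent}(p_h)+(1-p_h)\,\mathrm{KL}(\pi'_h\|\pi_{{\rm ref},h}),$$
where $\mathrm{Ent}$ is the binary entropy. The last divergence is at most $q$.

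Couple $\pi$ and $\pi'$ until the first unsupported action. Then
$$J_\beta^\zeta(\pi)\le J_\beta(\pi')+H\sup_{t\in[0,1]}\Big[\big(1+\beta q(H+1)\big)t-\beta t\ln(1/\zeta)+\beta\,\mathrm{Ent}(t)\Big].$$
The supremum tends to zero as $\zeta\to0$. Also $\max J_\beta^\zeta\ge\max J_\beta+\beta H\ln(1-\zeta)$. Hence the gap of $\pi$ under the new reference is at least $\mathrm{Gap}(\pi')-o(1)$, uniformly in $\pi$ and $\theta$. The map $\pi\mapsto\pi'$ does not depend on $\theta$, so both lower bounds hold for small enough $\zeta$, with half the constant. ∎
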